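\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\uS}{\underline{S}}

\title[Sharp Classic Turnpikes]{Sharp Classic Turnpikes for Continuous Prices\\ and Exponential Growth}
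\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A classic turnpike says that, under the physical probability, an investor with marginal utility $U'(x)\sim x^{p-1}$ behaves like an isoelastic investor when the horizon is distant. For $0\ne p<1$, this paper proves that the classic turnpike holds in \emph{all} markets with continuous prices and exponential growth if and only if $x^{1-p}U'(x)=1+o((\log x)^{-1/2})$. Markets need not be complete, Markovian, stationary, or ergodic. Under this condition, the difference of optimal wealths vanishes on bounded intervals, and portfolios converge over the entire horizon, up to the time, if any, at which the isoelastic investor is nearly ruined. The ratio of wealths converges over the same period in all these markets if and only if the error is $o(1/\log x)$. The counterexamples have a constant interest rate and one stock with constant volatility and bounded drift. If prices may jump and $p<0$, only isoelastic utility itself has the turnpike property in all markets of exponential growth.
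\end{abstract}

\keywords{Portfolio Choice, Incomplete Markets, Turnpikes, Myopic Probabilities}

\maketitle

\section{Introduction}

Turnpike theorems are most valuable where optimal portfolios are hardest to compute. In an incomplete market with random investment opportunities, a turnpike reduces a generic utility to an isoelastic one, provided that the horizon is long. Yet, the available proofs for such markets begin with a detailed long-run analysis of the isoelastic problem, which is feasible only in special models.

This paper asks for which utilities that analysis can be dispensed with. \citet*{GKRX} show that, if $U'(x)\sim x^{p-1}$ at large wealth, optimal portfolios converge in a general semimartingale market under certain \emph{myopic} probabilities, which depend on the horizon. This is their \emph{abstract} turnpike. What an investor observes is governed by the physical probability, and convergence under it is the \emph{classic} turnpike. The two coincide for logarithmic utility. For $p\ne0$, we find exactly which utilities have the classic turnpike in every market with continuous prices and \emph{exponential growth}. The latter means, roughly, that the safe asset grows at least exponentially and that wealth grows at most exponentially.

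The results carry three messages. First, with continuous prices and exponential growth, no further market structure is needed, as long as
\[
x^{1-p}U'(x)=1+o\big((\log x)^{-1/2}\big).
\]
Any power rate of convergence is more than enough. Moreover, portfolios are close on the whole investment period, not just on an initial window, until the isoelastic investor is nearly ruined. If the error is $o(1/\log x)$, the ratio of wealths also tends to one on that period.

Second, asymptotic equivalence of marginal utilities does not imply the classic turnpike. Both rates above are necessary. For each utility that misses one of them, the corresponding conclusion fails in a Black--Scholes market in which only the risk premium is made random, and stays bounded.

Third, continuity of prices, which plays no role in the abstract turnpike, is decisive for the classic one. When prices can jump and asymptotic risk aversion exceeds one, every utility that is not exactly isoelastic violates the classic turnpike in some market of exponential growth.

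Turnpikes originate with \citet{Mossin} and \citet{Leland}. For independent returns in discrete time, \citet{HR} obtain a necessary and sufficient condition. \citet{CH} and \citet{HZ} treat constant coefficients in continuous time, and \citet*{DRB} cover complete Brownian markets. Rates of convergence are due to \citet{BZ} for the Black--Scholes model and to \citet{Yam} for complete factor models. In incomplete markets with dependent returns, \citet{GKRX} prove the classic turnpike for diffusions with one state variable, and \citet{RX} for matrix-valued state variables. Both papers rely on an ergodic HJB equation. They need no rate for $U'$, so their theorems are not special cases of ours. In a different direction, \citet*{GMX} show in semimartingale markets that isoelastic portfolios entail a small welfare loss, without asserting that the optimizers are close.

Our positive results start from the step of \citet{GKRX} that adds the first-order conditions of the two investors. We make this step quantitative and conditional on an arbitrary stopping time. Iterating it, as in the proof of the John--Nirenberg inequality \citep[see][]{Kaz}, gives exponential tails under the myopic probability. These tails are thin enough to survive the change to the physical probability, even when the two are asymptotically singular. The negative results reverse the usual order of portfolio choice: they fix two different portfolios, and then design future opportunities that make them optimal.

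Section \ref{sec: main} states the results and two applications. Section \ref{sec: suff} proves the turnpikes, and Section \ref{sec: nec} proves the converse statements.

\section{Main Results}\label{sec: main}

The first subsection introduces the model and an exponential form of the abstract turnpike. The second one characterizes the classic turnpike for continuous prices, and the third one deals with jumps.

\subsection{The Exponential Turnpike}

The setting is that of \citet{GKRX}. Throughout, $0\neq p<1$, $\gamma:=1-p$, and $q:=1-1/\gamma$. Investor $0$ has the isoelastic (CRRA) utility $U_0(x)=x^p/p$, and investor $1$ has a generic utility $U_1=U$.

\begin{ass}\label{ass: U}
$U:(0,\infty)\to\mathbb R$ is continuously differentiable, strictly increasing and strictly concave, $U'(0+)=\infty$, and
\begin{equation}\label{conv}
\lim_{x\uparrow\infty}\fR(x)=1,\qquad\text{where }\fR(x):=x^{\gamma}U'(x).\tag{CONV}
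\end{equation}
\end{ass}

The space $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ has a right-continuous filtration, with $\F_0$ trivial. There are a safe asset $S^0$, adapted and c\`adl\`ag with $S^0_0=1$, and $d$ risky assets $S$. A tilde denotes division by $S^0$. The class $\X$ of wealth processes consists of all $X\geq0$ with $\tX=1+\int H\,d\tS$ for a predictable, $\tS$-integrable $H$. By a \emph{market} we mean a model that satisfies the following.

\begin{ass}\label{ass: M}
\
\begin{enumerate}
\item[i)] $0<\uS_t\le S^0_t\le\overline S_t$ for deterministic $\uS,\overline S$, with $\lim_{T\to\infty}\uS_T=\infty$.
\item[ii)] For each $T$, $\tS$ is a sigma-martingale on $[0,T]$ under a probability $\QQ^T$ equivalent to $\PP$ on $\F_T$.
\item[iii)] $u^{i,T}:=\sup_{X\in\X}\EE[U_i(X_T)]<\infty$ for $i=0,1$ and all $T$.
\end{enumerate}
\end{ass}

A market is \emph{continuous} if $\tS$ has continuous paths. The filtration is unrestricted, so that drifts and volatilities may jump. Denote by $X^{i,T}$ the optimal wealth process of investor $i$ for the horizon $T$, and set
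\[
r^T:=\frac{X^{1,T}}{X^{0,T}},\qquad \Pi^T:=\int_0^\cdot\frac{dr^T_u}{r^T_{u-}},\qquad
D^T_t:=\frac{\EE[(X^{0,T}_T)^p\,|\,\F_t]}{\EE[(X^{0,T}_T)^p]}.
\]
The myopic probability is $d\PP^T=D^T_T\,d\PP$; it also appears in \citet{KS}. The bracket of $\Pi^T$ is the squared distance between the two portfolios. Indeed, in an It\^o model with covariance matrix $\Sigma$ and optimal risky weights $\pi^{i,T}$,
\[
[\Pi^T,\Pi^T]_t=\int_0^t(\pi^{1,T}_u-\pi^{0,T}_u)'\,\Sigma_u\,(\pi^{1,T}_u-\pi^{0,T}_u)\,du .
\]
The distance between the two preferences is measured by
\[
\omega(x):=\sup_{z\ge x}|\fR(z)-1|,\qquad \eps(s):=\omega(\sqrt s)+s^{-1/4}.
\]

\begin{thm}[Exponential Turnpike]\label{thm: exp}
There are constants $K,\eps_0>0$, depending only on $p$, with the following property. Let Assumption \ref{ass: U} hold, and let the market be continuous. Take $0<s\le\uS_T$ such that $\eps:=\eps(s)\le\eps_0$, and set $\sigma:=\inf\{u:\tX^{1,T}_u\le s/\uS_T\}\wedge T$. Then, for all $t\le T$ and $k\in\mathbb N$, the event
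\[
A:=\Big\{\sup_{u\le\sigma\wedge t}|\log r^T_u|>kK\eps\Big\}\cup\Big\{[\Pi^T,\Pi^T]_{\sigma\wedge t}>kK^2\eps^2\Big\}
\]
satisfies
\begin{equation}\label{eq: tails}
\PP^T(A)\le e^{-k}\qquad\text{and}\qquad \PP(A)\le e^{-k/2}+\PP\big(D^T_t<e^{-k/2}\big).
\end{equation}
\end{thm}

Up to time $\sigma$, the generic investor can secure a payoff of at least $s$ by moving to the safe asset.

\subsection{Sharp Turnpikes for Continuous Prices}

To use \eqref{eq: tails}, the densities $D^T$ need not converge. A crude lower bound is enough, and the next condition supplies one.

\begin{defn}\label{def: exp}
A market has \emph{exponential growth} if $\liminf_{T\to\infty}T^{-1}\log\uS_T>0$ and
\begin{align*}
\lim_{L\to\infty}\limsup_{T\to\infty}\sup_{X\in\X}\PP(X_T>e^{LT})&=0 &&\text{if }p<0,\\
\limsup_{T\to\infty}T^{-1}\log u^{0,T}&<\infty &&\text{if }0<p<1.
\end{align*}
\end{defn}

Below, $V_T=O_\PP(a_T)$ means that $\lim_{L\to\infty}\limsup_{T\to\infty}\PP(|V_T|>La_T)=0$.

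\begin{rem}\label{rem: exp}
Consider an It\^o market with a safe rate between two positive constants and a market price of risk $\theta$. With $\Gamma:=\cE(-\int\theta'\,dW)$, where $\cE$ is the stochastic exponential, $\EE[\Gamma_T\tX_T]\le1$ for all $X\in\X$. If $\int_0^T|\theta_u|^2du=O_\PP(T)$, then $\log\Gamma_T=O_\PP(T)$, and growth is exponential for $p<0$. In particular, $\sup_u\EE|\theta_u|^2<\infty$ suffices, whatever the number of factors or the memory of the coefficients. For $0<p<1$, H\"older's inequality gives $\EE[\tX_T^p]\le\EE[\Gamma_T^q]^\gamma$, so a bounded $\theta$ suffices.
\end{rem}

Since \eqref{conv} says nothing about preferences at low wealth, the investors are compared until the time of \emph{near ruin}
\[
\tau^T:=\inf\big\{u:\tX^{0,T}_u\le\uS_T^{-1/2}\big\}\wedge T .
\]
Under exponential growth, $\tau^T=T$ unless the discounted wealth of the CRRA investor becomes exponentially small in $T$.

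The counterexamples are \emph{Brownian markets}. Their filtration is generated by two independent Brownian motions $W$ and $B$, and
\begin{equation}\label{eq: BM}
S^0_u=\uS_u=e^u,\qquad d\tS_u/\tS_u=\theta_u\,du+dW_u,
\end{equation}
where $\theta$ is predictable, nonnegative, and bounded by a constant. By Girsanov's theorem, \eqref{conv}, and Remark \ref{rem: exp}, these are continuous markets of exponential growth.

\begin{thm}[Classic Turnpike]\label{thm: classic}
Under Assumption \ref{ass: U}, the following are equivalent, with limits taken in $\PP$-probability as $T\to\infty$.
\begin{enumerate}
\item[a)] $\fR(x)=1+o\big((\log x)^{-1/2}\big)$ as $x\uparrow\infty$.
\item[b)] In every continuous market of exponential growth, $[\Pi^T,\Pi^T]_{\tau^T}\to0$.
\item[c)] In every continuous market of exponential growth, $\sup_{u\le t}|X^{1,T}_u-X^{0,T}_u|\to0$ for all $t>0$.
\end{enumerate}
If a) fails, there are a Brownian market, $\delta>0$, and horizons $T_n\to\infty$ for which, on $[0,1]$, the CRRA investor holds no stock, while with probability at least $1/2$ the generic investor holds the constant risky weight $\delta$.
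\end{thm}

Small differences between portfolios can compound over a long period. Thus, wealth ratios have a threshold of their own.

\begin{thm}[Wealth Turnpike]\label{thm: wealth}
Under Assumption \ref{ass: U}, the following are equivalent.
\begin{enumerate}
\item[a)] $\fR(x)=1+o(1/\log x)$ as $x\uparrow\infty$.
\item[b)] In every continuous market of exponential growth, $\sup_{u\le\tau^T}|r^T_u-1|\to0$ in $\PP$-probability.
\end{enumerate}
If a) fails, the convergence in b) fails in a Brownian market, in which the ratio of final payoffs $r^T_T$ does not converge to one either.
\end{thm}

Both exponents come from one count. The proof of Theorem \ref{thm: exp} divides time into steps, each of which adds at most $K^2\eps^2$ to the bracket and at most $K\eps$ to $|\log r^T|$. The number of steps is of order one under $\PP^T$, and at most of order $T$ under $\PP$. As a result, in each continuous market of exponential growth there is $c>0$ such that
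\begin{equation}\label{eq: rates}
[\Pi^T,\Pi^T]_{\tau^T}=O_\PP(T\eps_T^2),\qquad \sup_{u\le\tau^T}|\log r^T_u|=O_\PP(T\eps_T),\qquad \eps_T:=\omega(e^{cT})+e^{-cT}.
\end{equation}

\begin{rem}
\
\begin{enumerate}
\item[i)] \citet{GKRX} state the classic turnpike as $\sup_{u\le t}|r^T_u-1|\to0$ and $[\Pi^T,\Pi^T]_t\to0$. These limits follow from b) and c) of Theorem \ref{thm: classic} whenever $\sup_{u\le t}1/X^{0,T}_u=O_\PP(1)$. Both fail in the counterexample of that theorem.
\item[ii)] If $\gamma>1/2$ and the CRRA portfolio in an It\^o model with excess returns $\mu$ is the myopic one, $\Sigma^{-1}\mu/\gamma$, then $(\tX^{0,T})^{1-2\gamma}$ is a local martingale. Hence $\PP(\tau^T<T)\to0$, and the results hold on all of $[0,T]$.
\item[iii)] In general, $T$ cannot replace $\tau^T$ in Theorem \ref{thm: wealth}. In the Black--Scholes model with $\gamma<1/2$ and a large Sharpe ratio, $X^{0,T}_T\to0$. Moreover, $U'(X^{1,T}_T)(X^{0,T}_T)^\gamma$ is deterministic, and bounded for large $T$ by \eqref{eq: four} and \eqref{eq: lambda} below. If $U'(x)=x^{-2\gamma}$ near zero, it follows that $r^T_T\to\infty$, however fast $\fR$ converges.
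\end{enumerate}
\end{rem}

\subsection{Markets with Jumps}

With jumps, the investors can separate in a single step. For $p<0$, no rate of convergence prevents this.

\begin{thm}[No Turnpike with Jumps]\label{thm: jump}
Let $p<0$, let Assumption \ref{ass: U} hold, and suppose that $\fR\not\equiv1$. Then there are a market of exponential growth, $\delta>0$, and horizons $T_n\to\infty$ such that
\[
\PP\big(|X^{1,T_n}_1-X^{0,T_n}_1|\ge\delta,\ |r^{T_n}_1-1|\ge\delta\big)\ge1/2\qquad\text{for all }n.
\]
The safe rate in this market lies between two positive constants. There is one risky asset, whose discounted price changes at most twice, each time by at most $50\%$.
\end{thm}

We do not characterize the turnpike for markets with jumps when $0<p<1$.

\subsection{Applications}

\begin{exa}
\citet{GKRX} model a fund that maximizes the weighted welfare of CRRA participants. Its marginal utility is $U'(x)=\sum_{j=1}^n w_jx^{-\gamma_j}$, with $n\ge2$, $0<\gamma_1<\dots<\gamma_n$, $w_j>0$, and $w_1=1$. Let $\gamma=\gamma_1\neq1$. Then $\omega(x)=O(x^{\gamma_1-\gamma_2})$, and the bounds in \eqref{eq: rates} decay exponentially. In every continuous market of exponential growth, the fund therefore tracks its least risk-averse member up to time $\tau^T$. If $\gamma_1>1$, Theorem \ref{thm: jump} shows that this conclusion can fail with jumps, already at the first trade.
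\end{exa}

\begin{exa}
Let $U'(x)=x^{-\gamma}\big(1+(\log(e+x))^{-b}\big)$, which satisfies Assumption \ref{ass: U} for all $b>0$. Consider continuous markets of exponential growth, up to time $\tau^T$. For $b>1$, portfolios and wealth ratios converge in all of them. For $1/2<b\le1$, portfolios always converge, but wealths may drift apart. For $b\le1/2$, portfolios may differ from the outset.
\end{exa}

\section{Proof of the Turnpikes}\label{sec: suff}

The proof has three steps: a conditional estimate for optimal payoffs, its iteration along wealth processes, and the change from $\PP^T$ to $\PP$. In this section Assumption \ref{ass: U} holds and the market is continuous. We drop the superscript $T$ from $X^{i,T}$, $r^T$, $\Pi^T$, $D^T$, and write $\langle\Pi\rangle=[\Pi,\Pi]$.

\subsection{Closeness of optimal payoffs}

We use the following facts, which follow from \citet{KZ}; see \citet[Section 3]{GKRX}. Under Assumptions \ref{ass: U} and \ref{ass: M}, optimal wealth processes exist and are strictly positive, $r$ is a $\PP^T$-supermartingale, and
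\begin{equation}\label{eq: foc}
\EE[U_i'(X^i_T)X_T]\le\EE[U_i'(X^i_T)X^i_T]<\infty\qquad\text{for all }X\in\X,\ i=0,1.
\end{equation}
Let $\tau\le T$ be a stopping time, and let $X\in\X$ be strictly positive. Apply \eqref{eq: foc} to the strategy that follows $X^i$ and, on an arbitrary event of $\F_\tau$, switches to $X$ at time $\tau$. The result is
\begin{equation}\label{eq: cfoc}
\EE\big[U_i'(X^i_T)\,X^i_\tau X_T/X_\tau\,\big|\,\F_\tau\big]\le\EE\big[U_i'(X^i_T)X^i_T\,\big|\,\F_\tau\big].
\end{equation}

\begin{lem}\label{lem: one}
There are $C_1,\eps_1>0$, depending only on $p$, such that, if $\eps(s)\le\eps_1$, then for each stopping time $\tau\le T$
\[
\EE^{\PP^T}\big[\sqrt{r_T/r_\tau}\,\big|\,\F_\tau\big]\ge1-C_1\eps(s)^2\qquad\text{on }\{\tX^1_\tau\,\uS_T\ge s\}.
\]
\end{lem}

\begin{proof}
Work on the stated event, and write $E$ and $P$ for expectation and probability under $\PP^T$ given $\F_\tau$. Let $x:=\sqrt s$, $\omega:=\omega(x)$, and $\delta:=x/s$, so that $\omega^2+\delta\le\eps(s)^2$. Let $c:=\frac12\min\{1-2^{-\gamma},\gamma/2\}$ and $\eps_1:=2^{-\gamma}c$. Then $2^\gamma\omega\le c\le 1/2$ and $\delta\le1/4$. Define
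\[
\rho:=r_T/r_\tau,\qquad \xi:=r_\tau X^0_T,\qquad g:=U'(\rho\xi)\,\xi^\gamma=\fR(\rho\xi)\rho^{-\gamma}.
\]
Note that $X^1_T=\rho\xi$, and that the conditional density of $\PP^T$ is proportional to $\xi^p$. Taking $(i,X)=(0,X^1)$, $(0,S^0)$, $(1,X^0)$, and $(1,S^0)$ in \eqref{eq: cfoc} gives, in this order,
\begin{equation}\label{eq: four}
E[\rho]\le1,\qquad E[1/\xi]\le1/s,\qquad E[g]\le\lambda,\qquad E[g/\xi]\le\lambda/s,
\end{equation}
where $\lambda:=E[g\rho]<\infty$. Consequently,
\begin{equation}\label{eq: bad}
P(\xi<2x)\le2\delta,\qquad E[g\rho;\,\rho\xi<x]\le xE[g/\xi]\le\lambda\delta .
\end{equation}
On $\{\rho>1/2,\ \rho\xi\ge x\}$ we have $g\le2^{\gamma+1}$. Splitting $E[g\rho]$ over this set, $\{\rho\le1/2\}$, and $\{\rho\xi<x\}$ yields $\lambda\le2^{\gamma+1}+\lambda/2+\lambda\delta$. Hence
\begin{equation}\label{eq: lambda}
\lambda\le2^{\gamma+3}.
\end{equation}

Now consider $F:=(\rho-1)(1-g)-c(\sqrt\rho-1)^2$. By \eqref{eq: four},
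\begin{equation}\label{eq: upper}
E[F]\le E[\rho]-1-cE[(\sqrt\rho-1)^2]\le-2c\big(1-E[\sqrt\rho]\big).
\end{equation}
We bound $F$ from below on four sets that partition $\Omega$. Let $v:=|\rho-1|$, and note that $(\sqrt\rho-1)^2\le v(v\wedge1)$.

On $\{\rho\ge1,\ \rho\xi\ge x\}$ we have $1-g\ge1-\rho^{-\gamma}-\omega$. On $\{\rho<1,\ \xi\ge2x\}$, put $\bar\rho:=\rho\vee\frac12$. As $U'$ is decreasing,
\[
g-1\ge U'(\bar\rho\xi)\xi^\gamma-1\ge\bar\rho^{-\gamma}-1-2^\gamma\omega .
\]
By the choice of $c$, on both sets $(\rho-1)(1-g)\ge v\,(2c(v\wedge1)-2^\gamma\omega)$. Therefore
\[
F\ge v\big(c(v\wedge1)-2^\gamma\omega\big)\ge-4^\gamma\omega^2/c ,
\]
where the case $v\ge1$ uses $2^\gamma\omega\le c$. On $\{\rho<1,\ \xi<2x\}$ we have $F\ge-2$. On $\{\rho\ge1,\ \rho\xi<x\}$ we have $F\ge-(\rho-1)g\ge-g\rho$. Thus, by \eqref{eq: bad} and \eqref{eq: lambda},
\[
E[F]\ge-4^\gamma\omega^2/c-(4+2^{\gamma+3})\delta .
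\]
Comparison with \eqref{eq: upper} completes the proof.
\end{proof}

\subsection{Concentration of wealth processes}

A positive supermartingale that ends close to its starting point moves little in between. \citet{GKRX} take this principle from \citet{Kar}. Here it is used in a quantitative form, and repeatedly.

\begin{proof}[Proof of Theorem \ref{thm: exp}]
Let $K:=\sqrt{34eC_1}$, $\eps_0:=\min\{\eps_1,1/K\}$, and $h:=K\eps\le1$. Set $\tau_0:=0$ and, with $\inf\emptyset=\infty$,
\[
\tau_{j+1}:=\inf\big\{u\in[\tau_j,T]:\ |\log(r_u/r_{\tau_j})|\ge h\ \text{ or }\ \langle\Pi\rangle_u-\langle\Pi\rangle_{\tau_j}\ge h^2\big\}.
\]
Fix $j$ and work on $\{\tau_j\le\sigma\}$, where $\tX^1_{\tau_j}\uS_T\ge s$ by continuity. Let $E$ and $P$ refer to $\PP^T$ given $\F_{\tau_j}$. Put $\rho_u:=r_u/r_{\tau_j}$ and $\nu:=\tau_{j+1}\wedge T$. Both $\rho$ and $\sqrt\rho$ are supermartingales after $\tau_j$, so Lemma \ref{lem: one} gives
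\[
\Delta:=1-E[\sqrt{\rho_\nu}]\le1-E[\sqrt{\rho_T}]\le C_1\eps^2 .
\]

First, $E[(\sqrt{\rho_\nu}-1)^2]=E[\rho_\nu]-1+2\Delta\le2\Delta$. If $|\log\rho_\nu|\ge h$, then $|\sqrt{\rho_\nu}-1|\ge1-e^{-h/2}\ge h/3$. Hence $P(|\log\rho_\nu|\ge h)\le18\Delta/h^2$.

Second, It\^o's formula gives $d\sqrt\rho=\frac12\sqrt\rho\,d\Pi-\frac18\sqrt\rho\,d\langle\Pi\rangle$, where $\Pi$ is a continuous local martingale minus a nondecreasing process. On $[\tau_j,\nu]$ we have $\frac12\le\sqrt\rho\le2$, and $\langle\Pi\rangle$ increases by at most one. Thus, the local martingale part has zero mean, and $E[\langle\Pi\rangle_\nu-\langle\Pi\rangle_{\tau_j}]\le16\Delta$. Hence $P(\langle\Pi\rangle_\nu-\langle\Pi\rangle_{\tau_j}\ge h^2)\le16\Delta/h^2$.

Together, these bounds give $P(\tau_{j+1}\le T)\le34C_1/K^2=1/e$. By induction, $\PP^T(\tau_k\le\sigma)\le e^{-k}$. By continuity, each step changes $\log r$ by at most $h$ and $\langle\Pi\rangle$ by at most $h^2$. Therefore $A\subset\{\tau_k\le\sigma\}$, which proves the first inequality in \eqref{eq: tails}. Since $A\in\F_t$,
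\[
\PP\big(A\cap\{D_t\ge e^{-k/2}\}\big)\le e^{k/2}\,\EE[D_t1_A]=e^{k/2}\,\PP^T(A),
\]
and the second one follows.
\end{proof}

\subsection{Convergence under the physical probability}

\begin{lem}\label{lem: rates}
In a continuous market of exponential growth, \eqref{eq: rates} holds for some $c>0$.
\end{lem}

\begin{proof}
Take $T$ so large that $\uS_T\ge1$, and let $y:=\EE[(X^0_T)^p]=p\,u^{0,T}$. We claim that
\begin{equation}\label{eq: D}
\log^+(1/D_T)=O_\PP(T).
\end{equation}
If $p<0$, optimality gives $y\le\uS_T^p\le1$. Hence $D_T\ge(X^0_T)^p$, and \eqref{eq: D} follows from Definition \ref{def: exp}. If $p>0$, \eqref{eq: foc} with $X=S^0$ gives $\EE[(X^0_T)^{-\gamma}]\le y$. Equivalently, $\EE[D_T^{-\gamma/p}]\le y^{1/p}$, which grows at most exponentially. Markov's inequality yields \eqref{eq: D}.

Apply Theorem \ref{thm: exp} with $t=T$, $s=\uS_T^{1/4}$, and $k=\lceil LT\rceil$, where $L$ is arbitrarily large. For some $c>0$ and all large $T$ we have $\eps(s)\le\eps_T\le\eps_0$. By \eqref{eq: D}, the bounds \eqref{eq: rates} hold with $\sigma$ in place of $\tau^T$.

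On $\{\sigma<\tau^T\}$ we have $\tX^1_\sigma=\uS_T^{-3/4}$ and $\tX^0_\sigma>\uS_T^{-1/2}$. Thus $|\log r_\sigma|\ge\frac14\log\uS_T$, which is at least a fixed multiple of $T$. Since $|\log r_\sigma|=O_\PP(T\eps_T)$ and $\eps_T\to0$, we conclude that $\PP(\sigma<\tau^T)\to0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{thm: classic} and \ref{thm: wealth}]
If $\fR(x)=1+o((\log x)^{-b})$ for some $b>0$, then $\eps_T=o(T^{-b})$. Thus, in both theorems, a) implies b) by Lemma \ref{lem: rates}.

We now show that b) implies c) in Theorem \ref{thm: classic}. Fix $t>0$ and work on $[0,t]$ under $\QQ:=\QQ^t$, which is equivalent to $\PP$ on $\F_t$ and does not depend on $T$. Write $\tX^i=\cE(L^i)$ for continuous $\QQ$-local martingales $L^i$, and let $M:=L^1-L^0$. Then $\langle M\rangle=\langle\Pi\rangle$ and
\[
\log r=M-\langle M,L^0\rangle-\tfrac12\langle M\rangle .
\]
Fix $\eta\in(0,1)$, and let $\nu$ be the minimum of $t$ and the exit time of $\tX^0$ from $(\eta,1/\eta)$. For large $T$ we have $\nu\le\tau^T$. Hence $\langle M\rangle_\nu\to0$, and so $\sup_{u\le\nu}|M_u|\to0$, in probability. Since $L^0-\frac12\langle L^0\rangle\ge\log\eta$ up to $\nu$, localization gives $\EE^\QQ[\langle L^0\rangle_\nu]\le2\log(1/\eta)$. By the Kunita--Watanabe inequality, $\sup_{u\le\nu}|\log r_u|\to0$. It follows that $\sup_{u\le\nu}|\tX^1_u-\tX^0_u|\to0$.

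It remains to consider times after $\nu$. We have $\QQ(\tX^0_\nu=1/\eta)\le\eta$. On $\{\tX^0_\nu=\eta,\ r_\nu\le2\}$, the supermartingale $\tX^0+\tX^1$ is at most $3\eta$ at time $\nu$, so it later exceeds $\sqrt\eta$ with conditional probability at most $3\sqrt\eta$. Therefore
\[
\limsup_{T\to\infty}\QQ\Big(\sup_{u\le t}|\tX^1_u-\tX^0_u|>\sqrt\eta\Big)\le\eta+3\sqrt\eta .
\]
As $\eta$ is arbitrary and $\sup_{u\le t}S^0_u<\infty$, c) follows.
\end{proof}

\section{Proof of the Converse Statements}\label{sec: nec}

The first three subsections build the Brownian markets. They construct, in turn, scenarios for the final part of the investment period, a lottery over scenarios that makes two given portfolios optimal, and a pair of distinct portfolios to which the lottery applies. The last subsection treats jumps.

Assumption \ref{ass: U} is in force. Note that optimal wealth processes are unique. Their payoffs are unique by strict concavity, and if two processes with the same payoff differed at some time, switching from the larger to a multiple of the smaller would improve the payoff.

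\subsection{Scenarios}\label{sub: scen}

Fix the constants
\[
\beta:=2+\frac4{|p|},\qquad \alpha:=\max\{q,1/2\}<1,\qquad \Theta:=\Big(\frac{4(8\beta+1)}{\alpha(1-\alpha)}\Big)^{1/2}.
\]
In this subsection and the next, the meaning of ``large $T$'' and the constants in $O(\cdot)$ depend only on $U$ and $p$.

Let $T\ge6$ and $t\le T/3$, so that $T-t-1\ge T/2$. For $\ell\ge0$, let $\zeta^\ell$ be the process
\[
\exp\big(-\Theta(W_u-W_{t+1})-\tfrac12\Theta^2(u-t-1)\big),\qquad u\in[t+1,T],
\]
stopped when it reaches $e^{-\ell}$ or $e^{\Theta^2T}$. \emph{Scenario} $\ell$ is the choice $\theta=\Theta$ from time $t+1$ until this stopping time, and $\theta=0$ afterwards. In this scenario, a bounded positive payoff $\xi$ that is a function of $\zeta^\ell_T$ is replicable from the discounted wealth $e^{-T}\EE[\zeta^\ell_T\xi]$ at time $t+1$.

The next lemma tunes $\ell$ so that a generic investor with discounted wealth $w$ ends, with high probability, exactly at a prescribed level $x$.

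\begin{lem}\label{lem: scen}
Let $T$ be large, $x\in[e^{\beta T},e^{8\beta T}]$, and $|\log w|\le T/2$. There exist $\ell\in[0,8\beta T]$, numbers $a,b>0$, and payoffs $\xi^0,\xi^1$, all Borel in $w$, with the following properties. The payoffs are functions of $\zeta:=\zeta^\ell_T$, bounded above and away from zero uniformly in $w$, and
\begin{gather}
e^{-T}\EE[\zeta\xi^0]=1,\qquad e^{-T}\EE[\zeta\xi^1]=w,\qquad U_0'(\xi^0)=a\zeta,\qquad U'(\xi^1)=b\zeta,\label{eq: scen1}\\
|\log a-p\log x|\le(2+|p|)T,\qquad bw^\gamma/a=\fR(x)+O(e^{-T/2}).\label{eq: scen2}
\end{gather}
Moreover, $\xi^1/\xi^0=w(1+O(e^{-T/2}))$ with probability at least $1-2e^{-T}$.
\end{lem}

\begin{proof}
For $\ell\in[0,8\beta T]$, set $\chi:=e^\ell\zeta\ge1$ and $H:=\{\chi=1\}$. Outside $H$, either $\zeta^\ell$ has not been stopped, or $\zeta=e^{\Theta^2T}$. The $\alpha$-th moment of the unstopped process bounds the first contribution to $\EE[\zeta^\alpha;H^c]$, and $\EE[\zeta]=1$ bounds the second:
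\[
\EE[\zeta^\alpha;H^c]\le e^{-\alpha(1-\alpha)\Theta^2T/4}+e^{-(1-\alpha)\Theta^2T}\le2e^{-(8\beta+1)T}.
\]
Hence $\EE[\chi^\alpha;H^c]\le2e^{-T}$. Since $\chi\ge1$ and $q\le\alpha$,
\begin{equation}\label{eq: chi}
\PP(H^c)\le2e^{-T},\qquad\EE[\chi^q;H^c]\le2e^{-T},\qquad\EE[\chi^q]=1+O(e^{-T}).
\end{equation}
With $I:=(U')^{-1}$, define
\[
\xi^0:=\frac{e^{T+\ell}\chi^{-1/\gamma}}{\EE[\chi^q]},\qquad \xi^1:=I(U'(x)\chi),\qquad
a:=e^{\ell-\gamma(T+\ell)}\EE[\chi^q]^\gamma,\qquad b:=U'(x)e^\ell .
\]
These satisfy all the identities in \eqref{eq: scen1}, except possibly the second one.

By \eqref{conv}, $I(z)\le C(1+z^{-1/\gamma})$ for all $z>0$, and so $\xi^1\le C'(1+x\chi^{-1/\gamma})$. On $H$ we have $\xi^1=x$. Thus, \eqref{eq: chi} gives
\[
F(\ell):=e^{-T}\EE[\zeta\xi^1]=xe^{-T-\ell}\big(1+O(e^{-T})\big)+O(e^{-T}).
\]
The function $F$ is continuous by bounded convergence, because the passage time of a Brownian motion with drift is almost surely continuous at each fixed level. Also, $F(0)=xe^{-T}>w$, while $F(\log x)=O(e^{-T})<w$. Let $\ell$ be the smallest solution of $F(\ell)=w$. It is monotone in $w$, hence Borel, and
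\[
xe^{-T-\ell}=w\big(1+O(e^{-T/2})\big).
\]
The remaining claims follow from this relation and \eqref{eq: chi}, because
\[
\log a=p(T+\ell)-T+\gamma\log\EE[\chi^q],\qquad
\frac{bw^\gamma}a=\fR(x)\Big(\frac{w}{xe^{-T-\ell}\,\EE[\chi^q]}\Big)^\gamma,
\]
and $\xi^1/\xi^0=xe^{-T-\ell}\EE[\chi^q]$ on $H$.
\end{proof}

\subsection{Making portfolios optimal}

Write $\Gamma:=\cE(-\int\theta\,dW)$. The next result uses three scenarios. Two of them set the ratio between the investors' marginal values of wealth. The third one has a negligible marginal value for both investors, and serves to set the common scale.

\begin{prop}\label{prop: rat}
Let $T$ be large, $t\le T/3$, and $\eta\in[T^{-2},1]$. Suppose that
\begin{equation}\label{eq: gap}
\fR(x_+)\ge e^{4\eta}\,\fR(x_-)\qquad\text{for some }x_\pm\in[e^{3\beta T},e^{6\beta T}].
\end{equation}
Let a bounded $\theta$ and a wealth process $X$ be given on $[0,t]$. Let $Z^0,Z^1$ be positive $\F_t$-measurable random variables such that
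\begin{gather}
\EE[Z^i\tV_t]\le1\ \text{ for all }V\in\X,\ i=0,1,\qquad \EE[Z^0]=\EE[Z^1\tX_t]=1,\label{eq: Z1}\\
|\log\tX_t|\le T/2,\qquad|\log Z^0|\le T,\qquad\big|\log(Z^1\tX_t^\gamma/Z^0)\big|\le\eta .\label{eq: Z2}
\end{gather}
Then $\theta$ extends to $(t,T]$, with values in $\{0,\Theta\}$ and with $\log(\Gamma_T/\Gamma_t)$ bounded, so that
\[
X^{0,T}=S^0\quad\text{and}\quad X^{1,T}=X\qquad\text{on }[0,t].
\]
Moreover, $r^T_T=\tX_t(1+O(e^{-T/2}))$ with probability at least $1-2e^{-T}$.
\end{prop}

\begin{proof}
\underline{Step 1: The lottery.} Define
\[
(x_*,\Lambda):=(e^{\beta T},e^{2p\beta T})\ \text{ if }p>0,\qquad (x_*,\Lambda):=(e^{8\beta T},e^{7p\beta T})\ \text{ if }p<0 .
\]
For $j\in\{-,+,*\}$, apply Lemma \ref{lem: scen} with $x=x_j$ and $w=\tX_t$. This gives $\F_t$-measurable $\ell_j,a_j,b_j$, and payoffs $\xi^0_j,\xi^1_j$. Put
\[
k_j:=b_jw^\gamma/a_j,\qquad \bar k:=\sqrt{\fR(x_+)\fR(x_-)},\qquad z:=\Lambda Z^0,\qquad k:=\bar k\,Z^1w^\gamma/Z^0 .
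\]
Since $|p|\beta\ge4+|p|$, relations \eqref{eq: scen2}, \eqref{eq: gap}, and \eqref{eq: Z2} imply that, for large $T$,
\begin{equation}\label{eq: order}
e^Ta_*\le z\le e^{-T}a_\pm,\qquad e^{\eta/2}k_-\le k\le e^{-\eta/2}k_+,\qquad \tfrac12\le k_j\le2 .
\end{equation}

Consider the points $v:=(z,zk)$ and $v_j:=(a_j,a_jk_j)$ in the plane. By \eqref{eq: order}, the vectors $v_--v_*$, $v-v_*$, and $v_+-v_*$ have positive first coordinates. Their slopes are $k_-$, $k$, and $k_+$, up to errors $O(e^{-T})$. As $\eta\ge T^{-2}$, the slopes are strictly increasing in this order. Hence
\[
v-v_*=\rho_-(v_--v_*)+\rho_+(v_+-v_*)
\]
for unique, $\F_t$-measurable $\rho_\pm>0$. Comparing first coordinates, and using $z<a_\pm$, shows that $\rho_*:=1-\rho_--\rho_+>0$. Thus $v=\sum_j\rho_jv_j$, which means that
\begin{equation}\label{eq: mix}
\sum_j\rho_ja_j=\Lambda Z^0,\qquad\sum_j\rho_jb_j=\Lambda\bar kZ^1 .
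\end{equation}

Set $\theta=0$ on $(t,t+1]$. Use the increment $B_{t+1}-B_t$ to draw an index $J$ with $\PP(J=j\,|\,\F_t)=\rho_j$. On $(t+1,T]$, follow scenario $\ell_J$. Then $\Gamma_T/\Gamma_t=\zeta^{\ell_J}_T=:\zeta$, whose logarithm is bounded.

\smallskip
\noindent\underline{Step 2: Verification.} On $[0,t]$, let investor $0$ hold the safe asset and let investor $1$ follow $X$. On $(t,t+1]$, both hold the safe asset. Afterwards, investor $i$ replicates $\xi^i_J$. This is possible by \eqref{eq: scen1} and martingale representation, because, given $\F_{t+1}$, both $\zeta$ and $\xi^i_J$ depend only on the later increments of $W$.

Let $V\in\X$. On $[t+1,T]$, the process $\zeta^{\ell_J}\tV$ is a nonnegative local martingale. On $[t,t+1]$, $\tV$ is a stochastic integral with respect to $W$, while $\EE[b_J|\F_u]$ is one with respect to $B$. Their product is thus a nonnegative local martingale as well. By \eqref{eq: scen1}, \eqref{eq: mix}, and \eqref{eq: Z1},
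\[
e^{-T}\EE[U'(\xi^1_J)V_T]=\EE[b_J\zeta\tV_T]\le\EE[b_J\tV_{t+1}]\le\EE[b_J\tV_t]=\Lambda\bar k\,\EE[Z^1\tV_t]\le\Lambda\bar k .
\]
On the other hand, $e^{-T}\EE[U'(\xi^1_J)\xi^1_J]=\EE[b_J\tX_t]=\Lambda\bar k$. By concavity,
\[
\EE[U(V_T)]-\EE[U(\xi^1_J)]\le\EE[U'(\xi^1_J)(V_T-\xi^1_J)]\le0 .
\]
The same argument, with $a_J$, $Z^0$, and $\Lambda$ in place of $b_J$, $Z^1$, and $\Lambda\bar k$, proves that $\xi^0_J$ is optimal for $U_0$. The claim on $r^T_T=\xi^1_J/\xi^0_J$ is the last statement of Lemma \ref{lem: scen}.
\end{proof}

\subsection{Proof of necessity in Theorems \ref{thm: classic} and \ref{thm: wealth}}

Let $b\in\{1/2,1\}$, and suppose that $\fR(x)-1$ is not $o((\log x)^{-b})$.

\smallskip
\noindent\underline{Step 1: Oscillation.} Let $f(y):=\log\fR(e^y)$, and let $\operatorname{osc}(y)$ be the oscillation of $f$ on $[y,2y]$. Since $f(\infty)=0$, we have $|f(y)|\le\sum_{j\ge0}\operatorname{osc}(2^jy)$. Therefore $\operatorname{osc}(y)$ is not $o(y^{-b})$. Taking $y=3\beta T$, we find $c\in(0,1)$ such that \eqref{eq: gap} holds with
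\[
\eta:=cT^{-b}
\]
for an unbounded set $\mathcal T$ of horizons.

\smallskip
\noindent\underline{Step 2: The induction.} Start with $T_0:=1$ and $\theta=0$ on $[0,1]$. Suppose that $\theta$ is defined on $[0,T_{n-1}]$, with values in $\{0,1,\Theta\}$, and that $\log\Gamma_{T_{n-1}}$ is bounded. As $\Gamma$ is a martingale, $\log\Gamma$ is then bounded on $[0,T_{n-1}]$. Choose $T=T_n\in\mathcal T$ so large that this bound is at most $T/8$, that $T\ge12\,T_{n-1}$, and that the statements for large $T$ below apply.

For a constant $\delta\in(0,1/4]$, fixed in Step 3 independently of $n$, define
\[
\begin{array}{lllll}
\text{if }b=1/2: & [t_0,t_1]:=[0,1], & \kappa:=\delta, & \vartheta:=0, & t:=T_{n-1};\\[2pt]
\text{if }b=1: & [t_0,t_1]:=[T_{n-1},T_{n-1}+\delta T],\quad & \kappa:=1/T,\quad & \vartheta:=1,\quad & t:=t_1 .
\end{array}
\]
In both cases $t_1\le t\le T/3$. From time $t_0$, the generic investor will hold the risky weight $\kappa$ while the risk premium is $\vartheta$. We construct $X$, $Z^0$, and $Z^1$ that satisfy \eqref{eq: Z1} and \eqref{eq: Z2}.

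\smallskip
\noindent\underline{Step 3: Confinement.} The last bound in \eqref{eq: Z2} requires a process to stay in $(-\eta,\eta)$. For this purpose we use the taboo process of \citet{Knight}. With $\lambda:=\pi/(2\eta)$ and $\varsigma^2:=\kappa^2(1+\gamma^2)$, let $m$ be the strong solution of
\begin{equation}\label{eq: m}
dm_u=\kappa(dB_u+\gamma\,dW_u)-\varsigma^2\lambda\tan(\lambda m_u)\,du,\qquad m_{t_0}=0,
\end{equation}
up to its exit from $(-\eta,\eta)$. By It\^o's formula, the nonnegative process $-\log\cos(\lambda m)$ has drift $\frac12\varsigma^2\lambda^2(1-\tan^2(\lambda m))$. Localizing and taking expectations shows that $m$ does not exit, and that
\[
\EE\int_{t_0}^{t_1}\tan^2(\lambda m_u)\,du\le t_1-t_0 .
\]
Define
\[
\psi:=\kappa(1+\gamma^2)\lambda\tan(\lambda m)+\gamma\vartheta-\tfrac12(1+\gamma)\kappa .
\]
For both values of $b$, and for $T\ge1/\delta$,
\[
\EE\int_{t_0}^{t_1}\psi_u^2\,du\le C(t_1-t_0)(1+\kappa^2/\eta^2)\le C'\delta T,
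\]
where $C'$ depends only on $p$ and $c$. Let
\[
\nu:=\inf\Big\{u\ge t_0:\ |W_u-W_{t_0}|\ge\frac T4\ \text{ or }\ \Big|\int_{t_0}^u\psi_s\,dB_s-\frac12\int_{t_0}^u\psi_s^2\,ds\Big|\ge\frac T4\Big\}\wedge t_1 .
\]
Markov's inequality gives $\PP(\int_{t_0}^{t_1}\psi_u^2\,du\ge T/4)\le4C'\delta$. By Doob's inequality, each of the two martingales reaches $T/8$ in absolute value with probability $O(1/T)$. Fix $\delta$ so that $4C'\delta\le1/4$. Then, for large $T$,
\begin{equation}\label{eq: nu}
\PP(\nu=t_1)\ge1/2 .
\end{equation}

\smallskip
\noindent\underline{Step 4: Portfolios and deflators.} Let $G$ be the indicator of $(t_0,\nu]$. If $b=1$, set $\theta:=G$ on $(t_0,t_1]$. In both cases $\theta$ is now defined on $[0,t]$, and equals $\vartheta$ on $(t_0,\nu]$. On $[0,t]$, define
\[
\tX:=\cE\Big(\int\kappa G\,(\theta\,du+dW)\Big),\quad
Y^0:=\Gamma\,\cE\Big(\int\psi G\,dB\Big),\quad
Y^1:=\Gamma\,\cE\Big(\int(\psi+\kappa)G\,dB\Big),
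\]
and let $Z^i:=Y^i_t$. The process $\log(Y^1\tX^\gamma/Y^0)$ is zero until $t_0$ and constant after $\nu$. In between, its differential is
\[
\kappa\,dB-\big(\kappa\psi+\tfrac12\kappa^2\big)du+\gamma\kappa\,dW+\gamma\big(\kappa\vartheta-\tfrac12\kappa^2\big)du=dm .
\]
Hence it stays in $(-\eta,\eta)$. By the definition of $\nu$, on $[0,t]$ we also have
\[
|\log\tX|\le\frac T4+1\le\frac T2,\qquad|\log\Gamma|\le\frac T8+\frac T4+\frac{\delta T}2\le\frac T2,\qquad|\log Y^0|\le\frac{3T}4 .
\]
This proves \eqref{eq: Z2}. For each $V\in\X$, the product $Y^i\tV$ is a nonnegative local martingale. The local martingales $Y^0$ and $Y^1\tX$ are bounded. Thus \eqref{eq: Z1} holds too. Proposition \ref{prop: rat} now extends $\theta$ to $[0,T_n]$, with $\log\Gamma_{T_n}$ bounded. The induction is complete, and defines a single Brownian market with $0\le\theta\le\Theta$.

\smallskip
\noindent\underline{Step 5: Conclusion.} For the horizon $T_n$ we have $\tX^{0,T_n}=1$ and $\tX^{1,T_n}=\tX$ on $[0,t]$. In particular, $\tau^{T_n}\ge t_1$.

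Let $b=1/2$. By \eqref{eq: nu}, with probability at least $1/2$ we have $\tX^{1,T_n}=\cE(\delta W)$ on $[0,1]$ and $[\Pi^{T_n},\Pi^{T_n}]_1=\delta^2$. The variable $\sup_{u\le1}|\cE(\delta W)_u-1|$ is strictly positive and does not depend on $n$. Hence b) and c) of Theorem \ref{thm: classic} both fail.

Let $b=1$. On $\{\nu=t_1\}$,
\[
\log r^{T_n}_{t_1}=\delta+\frac{W_{t_1}-W_{t_0}}{T_n}-\frac\delta{2T_n},
\]
and the last two terms vanish in probability. By \eqref{eq: nu}, b) of Theorem \ref{thm: wealth} fails. By the last claim of Proposition \ref{prop: rat}, $r^{T_n}_{T_n}$ does not converge to one. \qed

\subsection{Proof of Theorem \ref{thm: jump}}

Here $c$ and $C$ denote positive constants that do not depend on $n$.

\smallskip
\noindent\underline{Step 1: A bet that separates the investors.} Let $\phi:=(U')^{-1/\gamma}$. Then $\phi(0+)=0$ and $\phi(x)/x\to1$ as $x\to\infty$. Set
\[
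\Delta(x,w):=\phi(x)+\phi(2w-x)-2\phi(w).
\]
Suppose that $\lim_{w\to\infty}\Delta(x,w)=0$ for every $x>0$. Subtracting two such limits gives $\phi(z+x'-x)-\phi(z)\to\phi(x')-\phi(x)$ as $z\to\infty$, for all $x'>x$. Averaging along an arithmetic progression, and using $\phi(z)/z\to1$, yields $\phi(x')-\phi(x)=x'-x$. Then $\phi(x)=x$ for all $x$, which contradicts $\fR\not\equiv1$. Hence there are $x_0>0$ and $w_n\to\infty$ with $w_n>x_0$ and $|\Delta(x_0,w_n)|\ge c$.

Fix $w=w_n$, and let $x_1:=2w-x_0$. The \emph{$n$-th bet} is a discounted return equal to $-1/2$ with probability
\[
\varpi:=\frac{U'(x_1)}{U'(x_0)+U'(x_1)}<\frac12,
\]
and equal to $1/2$ otherwise. An investor whose final wealth would be $z$ without betting can obtain any nonnegative payoffs $(z_0,z_1)$ with $z_0+z_1=2z$. The optimum satisfies $\varpi U_i'(z_0)=(1-\varpi)U_i'(z_1)$. Thus $z\le z_1\le2z$, and the indirect utility $v_i$ satisfies
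\begin{equation}\label{eq: v}
v_i'(z)=2(1-\varpi)U_i'(z_1)\le2U_i'(z).
\end{equation}
At $z=w$, investor $1$ chooses $(x_0,x_1)$, while investor $0$ chooses a multiple of $(\phi(x_0),\phi(x_1))$. If no bet is offered, then $v_i=U_i$. The ratio $k:=v_1'(w)/v_0'(w)$ therefore equals
\[
\Big(\frac{2w}{\phi(x_0)+\phi(x_1)}\Big)^\gamma\ \text{ with the bet},\qquad\Big(\frac{w}{\phi(w)}\Big)^\gamma\ \text{ without it}.
\]
Label these two situations by $+$ and $-$, so that $k_+>k_-$, and denote the indirect utilities by $v_{i,\pm}$. Then $k_\pm\to1$ as $n\to\infty$, and
\begin{equation}\label{eq: k}
k_+-k_-\ge c/w,\qquad cw^{-\gamma}\le v_{0,\pm}'(w)\le Cw^{-\gamma}.
\end{equation}

\smallskip
\noindent\underline{Step 2: The market.} Let $L:=2+8/|p|$, $T_0:=1$, $T_n:=\frac12\log w_n$, and $h_n:=w_n^{-2}$. Passing to a subsequence, assume that $T_n\ge2LT_{n-1}$ and $2w_n\le e^{LT_n}$ for all $n\geq1$. In particular, $T_n\ge n$ and $h_n\le1/2$.

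At time $1$, an integer $N\geq1$ and a sign $\pm$ are revealed, with $\PP(N=n)=2^{-n}$. At the same time, the risky asset has the discounted return $\pm h_N$. Afterwards its discounted price is constant, except that the $N$-th bet takes place at time $T_N$ if the revealed sign is the one that carries it. No other information arrives. The safe asset is $S^0_u=e^{Lu}$ for $u\le1$, and
\[
S^0_{T_m}:=e^{LT_m}\quad(m\ne N),\qquad S^0_{T_N}:=\frac{w_N}{1\pm h_N},
\]
with $\log S^0$ linear between these dates. The safe rate then lies in $[1,2L]$. Given $N=n$, the probabilities $\rho_\pm$ of the signs are chosen so that
\[
G_n:=\rho_\pm\,\frac{w_n}{1\pm h_n}\,v_{0,\pm}'(w_n)\sqrt{k_\pm}
\]
is the same for both signs. By \eqref{eq: k}, $G_n\ge cw_n^p$.

Making the sign and the bet fair defines an equivalent martingale measure. Each of the two returns can at most double discounted wealth, so $X\le4S^0$ for all $X\in\X$. Hence Assumption \ref{ass: M} holds, and the market has exponential growth.

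\smallskip
\noindent\underline{Step 3: The first trade.} Fix the horizon $T=T_n$, with $n$ large. Let $\Phi_i(\pi)$ be the expected utility of investor $i$ who holds the risky weight $\pi$ at time $1$, with $|\pi|\le1/h_1$, and acts optimally afterwards. The function $\Phi_i$ is concave, and its derivative is a sum over the values of $N$ and of the sign.

On $\{N\ne n\}$ we have $S^0_T=e^{LT}$. By \eqref{eq: v} and \eqref{conv}, for $\pi\in\{0,1\}$ this event contributes to $\Phi_i'(\pi)$ at most
\[
2e^{LT}U_i'(e^{LT}/2)\le Ce^{pLT}=Ce^{(2p-8)T}
\]
in absolute value. On $\{N=n\}$, the choice $\pi=1$ leads to $z=w_n$ for both signs. Thus, this event contributes
\[
2^{-n}h_nG_n\big(\sqrt{k_+}-\sqrt{k_-}\big)\ \text{ to }\Phi_1'(1),\qquad
2^{-n}h_nG_n\Big(\frac{(1+h_n)^\gamma}{\sqrt{k_+}}-\frac{(1-h_n)^\gamma}{\sqrt{k_-}}\Big)\ \text{ to }\Phi_0'(0),
\]
where the second formula uses the homogeneity of $v_{0,\pm}$. By \eqref{eq: k} and $h_n=w_n^{-2}$, the first quantity is positive and the second is negative. Both have absolute value at least $c\,2^{-n}w_n^{p-3}\ge ce^{(2p-7)T}$, so they dominate the other terms.

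Therefore $\Phi_1'(1)>0>\Phi_0'(0)$ for large $n$. The generic investor chooses $\pi>1$, and the CRRA investor chooses $\pi<0$. On $\{N=1\}$, which has probability $1/2$, it follows that $|\tX^{1,T}_1-\tX^{0,T}_1|\ge h_1$. Since $\tX^{0,T}_1\le2$ and $S^0_1\ge1$, the theorem holds with $\delta=h_1/2$, after discarding finitely many horizons. \qed

\begin{thebibliography}{99}

\bibitem[Bian and Zheng(2015)]{BZ}
B.~Bian and H.~Zheng. Turnpike property and convergence rate for an investment model with general utility functions. \emph{J. Econom. Dynam. Control}, 51:28--49, 2015.

\bibitem[Cox and Huang(1992)]{CH}
J.~C. Cox and C.-F. Huang. A continuous-time portfolio turnpike theorem. \emph{J. Econom. Dynam. Control}, 16:491--507, 1992.

\bibitem[Dybvig et~al.(1999)Dybvig, Rogers, and Back]{DRB}
P.~H. Dybvig, L.~C.~G. Rogers, and K.~Back. Portfolio turnpikes. \emph{Rev. Financ. Stud.}, 12:165--195, 1999.

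\bibitem[Guasoni et~al.(2014)Guasoni, Kardaras, Robertson, and Xing]{GKRX}
P.~Guasoni, C.~Kardaras, S.~Robertson, and H.~Xing. Abstract, classic, and explicit turnpikes. \emph{Finance Stoch.}, 18:75--114, 2014. arXiv:1101.0945.

\bibitem[Guasoni et~al.(2017)Guasoni, Muhle-Karbe, and Xing]{GMX}
P.~Guasoni, J.~Muhle-Karbe, and H.~Xing. Robust portfolios and weak incentives in long-run investments. \emph{Math. Finance}, 27:3--37, 2017.

\bibitem[Huang and Zariphopoulou(1999)]{HZ}
C.-F. Huang and T.~Zariphopoulou. Turnpike behavior of long-term investments. \emph{Finance Stoch.}, 3:15--34, 1999.

\bibitem[Huberman and Ross(1983)]{HR}
G.~Huberman and S.~Ross. Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. \emph{Econometrica}, 51:1345--1361, 1983.

\bibitem[Karatzas and \v{Z}itkovi\'c(2003)]{KZ}
I.~Karatzas and G.~\v{Z}itkovi\'c. Optimal consumption from investment and random endowment in incomplete semimartingale markets. \emph{Ann. Probab.}, 31:1821--1858, 2003.

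\bibitem[Kardaras(2010)]{Kar}
C.~Kardaras. The continuous behavior of the num\'eraire portfolio under small changes in information structure, probabilistic views and investment constraints. \emph{Stochastic Process. Appl.}, 120:331--347, 2010.

\bibitem[Kazamaki(1994)]{Kaz}
N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem[Knight(1969)]{Knight}
F.~B. Knight. Brownian local times and taboo processes. \emph{Trans. Amer. Math. Soc.}, 143:173--185, 1969.

\bibitem[Kramkov and S\^irbu(2006)]{KS}
D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 16:1352--1384, 2006.

\bibitem[Leland(1972)]{Leland}
H.~Leland. On turnpike portfolios. In \emph{Mathematical Methods in Investment and Finance}. North-Holland, 1972.

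\bibitem[Mossin(1968)]{Mossin}
J.~Mossin. Optimal multiperiod portfolio policies. \emph{J. Business}, 41:215--229, 1968.

\bibitem[Robertson and Xing(2017)]{RX}
S.~Robertson and H.~Xing. Long-term optimal investment in matrix valued factor models. \emph{SIAM J. Financial Math.}, 8:400--434, 2017.

\bibitem[Yamamichi(2025)]{Yam}
H.~Yamamichi. Convergence rates for portfolio turnpikes in stochastic factor models. arXiv:2512.00346, 2025.

\end{thebibliography}

\end{document}
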